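# Shared Conformal Subgraphs: Monotonicity Has a Polynomial Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal subgraph summarizes the likely routes through a network by a small set of road segments. Gollapudi, Kollias, Munagala and Vijayaraghavan showed that such subgraphs can be nested in the coverage level, as calibration requires, while losing only constant factors in size and miscoverage. We ask how much of this survives when one subgraph must give conditional coverage to each of $k$ categories. For fixed coverage levels, their linear program still gives constant factors. We prove that monotonicity in the $k$ levels costs a factor polynomial in $k$.

If miscoverage may exceed its target by a factor $\alpha$, the optimal size factor is $k^{1/2}$ for $1\le\alpha<2$ and $k^{1/3}$ for $2\le\alpha<4$, both up to $O(\log k)$. For every larger constant $\alpha$, the exponent lies between $1/4$ and $1/3$. The lower bounds are unconditional, allow randomization, and hold on networks of parallel roads. The upper bounds use stable committees. A linear program on pairs of vertices achieves them in polynomial time, up to logarithmic factors and an arbitrarily small increase in $\alpha$.

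## 1 Introduction

Conformal prediction [12] turns the output of a model into a set that contains the true outcome with a prescribed probability $\phi$. In its split form, one fixes a nested sequence of candidate sets and uses held-out data to decide how far along the sequence to go [6]. Any sequence gives valid coverage, but the size of the output depends on which sequence is used.

As an example, consider a navigation system that prunes a road network to a subgraph likely to contain the route a user will take. Gollapudi, Kollias, Munagala and Vijayaraghavan [5] construct a nested sequence for this task. For every $\kappa>0$ and every miscoverage level $\epsilon$, some member of their sequence misses at most $(1+\kappa)\epsilon$ of the route mass. That member is at most $1+1/\kappa$ times as large as the best subgraph that misses at most $\epsilon$.

Marginal coverage can hide poor coverage of a small class of trips. The standard remedy is to calibrate each of $k$ categories separately [11], and [5, Section 2.4] proposes running the compression algorithm within each category. This keeps the size guarantee if the category is known at prediction time and receives its own subgraph.

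Often, however, the subgraph is *shared*. The category may be revealed only after the trip, as with the trip's purpose. A system may also deploy one pruned network for all users. The output must then contain all $k$ calibrated subgraphs, and it is small only if they overlap well.

### 1.1 Shared Conformal Compression

With a shared subgraph, the miscoverage level becomes a vector $\epsilon\in[0,1]^k$, and the subgraph must grow whenever a coordinate of $\epsilon$ decreases. Let $\beta_k(\alpha)$ be the best size factor that such a monotone family can guarantee when each category may exceed its miscoverage level by a factor $\alpha$. The union of $k$ sequences from [5] gives $\beta_k(1+\kappa)\le k(1+1/\kappa)$. Without monotonicity, the factor $k$ disappears (Section 3). It is therefore natural to hope for a constant-factor monotone family for every $k$.

We show that no such family exists. Our contributions are threefold.

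**1. Lower Bounds (Section 4).** For every constant $\alpha\ge1$,
$$\beta_k(\alpha)=\Omega\big(k^{m/(4m-2)}\big),\qquad m=\lfloor\alpha/2\rfloor+1 .$$
The exponents $\frac12,\frac13,\frac3{10},\frac27,\dots$ decrease to $\frac14$. A bound of $k^{1/4-o(1)}$ persists for all $\alpha=k^{o(1)}$. If $k$ is unrestricted, there are instances on which no monotone family has a size factor asymptotically better than that of returning the entire network. The bounds also apply to category-wise calibration with one common coverage level.

**2. Matching Upper Bounds (Sections 5.1 and 5.2).** We prove $\beta_k(1)=O(k^{1/2}\log k)$ and $\beta_k(2)=O(k^{1/3}\log k)$, with no dependence on the size of the network. The exponent therefore jumps exactly at $\alpha=2$.

| Slack | Lower bound on $\beta_k(\alpha)$ | Upper bound on $\beta_k(\alpha)$ |
|---|---|---|
| $1\le\alpha<2$ | $\Omega(k^{1/2})$ | $O(k^{1/2}\log k)$ |
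| $2\le\alpha<4$ | $\Omega(k^{1/3})$ | $O(k^{1/3}\log k)$ |
| constant $\alpha\ge4$ | $\Omega(k^{1/4+1/(8m-4)})$ | $O(k^{1/3}\log k)$ |

**3. Efficient Algorithms (Section 5.3).** For any $\delta>0$, we achieve the exponents $1/2$ and $1/3$ in polynomial time with slack $1+\delta$ and $2+\delta$, respectively.

We do not determine the exponent for $\alpha\ge4$. Section 5.4 identifies an obstacle: proving our lower bound tight for any such $\alpha$ would establish an entropy inequality that does not follow from Shannon's inequalities.

### 1.2 Related Work

**Conformal Subgraphs.** The hypergraph model, the bicriteria objective and the threshold rounding that we use come from [5]. Monotonicity is proved there through parametric minimum cuts [4], with one Lagrange multiplier for the single coverage constraint. Our lower bounds show that, with $k$ constraints, no method can keep both monotonicity and constant factors.

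**Conditional Coverage.** Category-wise calibration, including categories that depend on the outcome, is developed in [11, 12]. Aldirawi and Guo [1] extend it to risk control. Sadinle, Lei and Wasserman [10] characterize the smallest sets with class-wise coverage. In their setting each label serves only its own class, so the problem separates over classes. Bhattacharyya, Ding and Barber [2] satisfy several coverage constraints by taking a union of calibrated sets, and describe the optimal set for fixed levels. We study the worst-case size of such a union when categories can share its elements.

**Universal Set Cover.** The closest combinatorial work is that of Jia, Lin, Noubir, Rajaraman and Sundaram [7]. They assign each of $k$ elements to a covering set before learning which elements need covering, and prove bounds of $\Omega(\sqrt k)$ and $O(\sqrt{k\log k})$. Our range $\alpha<2$ is a version of this phenomenon with a continuum of levels per category, and the exponent $1/2$ should be credited to them. Our use of squared set sizes is suggested by their greedy rule.

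Once $\alpha\ge2$, a category may use the *intersection* of several feasible sets, which has no counterpart in set cover. To our knowledge, the cube-root bound and the polynomial lower bound for arbitrary slack are new. We handle all levels at once using the stable committees of Jiang, Munagala and Wang [8].

## 2 Modeling Category-wise Compression

Each observation consists of a route $B$ and a category $C\in[k]$. Before seeing the calibration data, we fix for each category $i$ a *chain*, that is, a nested sequence of subgraphs ending with the whole network.

**Calibration.** Suppose category $i$ has $T_i$ calibration routes. Let $\hat K_i$ be the first member of its chain that contains at least $\lceil\phi(T_i+1)\rceil$ of them, or the whole network if there is none. The output is $\hat K=\bigcup_i\hat K_i$. If the test pair $(B^*,C^*)$ is exchangeable with the calibration data, then [11]
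$$\mathbb P(B^*\subseteq\hat K\mid C^*=i)\ \ge\ \mathbb P(B^*\subseteq\hat K_i\mid C^*=i)\ \ge\ \phi$$
for every category of positive probability. Computing $\hat K$ does not require knowing $C^*$.

The chains are built from a model of the routes. The model can err by different amounts on different categories, so calibration can stop at a different level on each chain, even though $\phi$ is common to all. This leads to the vector form of [5, Definition 1].

**Definition 1 (Monotonicity).** A family of subgraphs $\{K(\epsilon):\epsilon\in[0,1]^k\}$ is *monotone* if $K(\epsilon)\supseteq K(\epsilon')$ whenever $\epsilon\le\epsilon'$ coordinatewise.

Chains $K_i(\cdot)$ indexed by miscoverage give the monotone family $\bigcup_iK_i(\epsilon_i)$. Conversely, a monotone family gives a chain for category $i$ by fixing all other coordinates to $1$. The union of these chains at levels $\epsilon$ is contained in $K(\epsilon)$. Designing $k$ chains and designing a monotone family are thus the same problem.

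## 3 The Shared Conformal Subgraph Problem

**Problem Statement.** Following [5], we represent road segments by a set $V$ of $n$ vertices, and routes by a collection $\mathcal E$ of nonempty hyperedges $e\subseteq V$. Category $i$ has a probability distribution $w^i$ on $\mathcal E$. Its *loss* on $K\subseteq V$ is
$$\ell_i(K)=\sum_{e\not\subseteq K}w^i_e .$$
The loss is nonincreasing in $K$, with $\ell_i(\emptyset)=1$ and $\ell_i(V)=0$. By the union bound,
$$\ell_i(K\cap K')\le\ell_i(K)+\ell_i(K').\tag{1}$$
For a target $\epsilon\in[0,1]^k$, let $\mathrm{OPT}(\epsilon)=\min\{|O|:\ell_i(O)\le\epsilon_i\text{ for all }i\}$.

**Definition 2 (Bicriteria family).** An *$(\alpha,\beta)$-family* is a monotone family such that, for all $\epsilon$ and $i$,
$$\ell_i(K(\epsilon))\le\alpha\,\epsilon_i\qquad\text{and}\qquad|K(\epsilon)|\le\beta\cdot\mathrm{OPT}(\epsilon).$$
A *randomized* $(\alpha,\beta)$-family is a distribution over monotone families that satisfies these inequalities in expectation. We write $\beta_k(\alpha)$ for the infimum of all $\beta$ such that every instance with $k$ categories has an $(\alpha,\beta)$-family.

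**A Single Target.** We will use the rounding step of [5] in the following form. Let $\kappa>0$ and $\rho=\kappa/(1+\kappa)$. If $y>0$ and $0\le z_e\le y$ for all $e$, then Markov's inequality applied to $1-z_e/y$ gives
$$\sum_ew^i_ez_e\ge(1-t)y\quad\Longrightarrow\quad\sum_{e:\,z_e<\rho y}w^i_e\le(1+\kappa)t.\tag{2}$$

Now fix $\epsilon$. Minimize $\sum_vx_v$ over variables in $[0,1]$, subject to $z_e\le x_v$ for $v\in e$ and $\sum_ew^i_ez_e\ge1-\epsilon_i$ for all $i$. The set $\{v:x_v\ge\rho\}$ has size at most $(1+1/\kappa)\mathrm{OPT}(\epsilon)$. By (2), its loss is at most $(1+\kappa)\epsilon_i$ for each $i$. Any growth of $\beta_k(1+\kappa)$ with $k$ is therefore caused by monotonicity.

**Example 1.** The categories are the $k=q^3$ points of the grid $[q]^3$. There is one main road, and one side road for each of the $3q$ axis-parallel planes. A category takes the main road with probability $0.97$, and each of the three planes through it with probability $0.01$. Let $\alpha<3$.

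Suppose one category asks for $99\%$ coverage and the rest ask for $97\%$. The family must keep one of that category's planes, which we call its choice. At least a third of all categories choose planes perpendicular to the same axis. So some line parallel to that axis contains at least $q/3$ such categories, and their choices are distinct.

Now let all categories on this line ask for $99\%$. Monotonicity forces at least $q/3$ side roads. Yet the main road and the two planes containing the line suffice. Hence $\beta\ge k^{1/3}/9$.

## 4 Lower Bounds for Monotone Families

Repeating Example 1 in dimension $R>\alpha$ gives only $\Omega(k^{1/R})$, which suggests that enough slack makes the exponent vanish. We avoid this decay by letting each side road depend on many coordinates.

### 4.1 The Construction

Fix an integer $R>\alpha\ge1$ and a number $0<\eta\le1/(2R)$. Let $X$ be a finite set of categories, and let $P_r$ and $L_r$ be maps defined on $X$, for $r\in[R]$.

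The vertices are a main road $v_0$ and the side roads $(r,y)$, where $y$ is a value of $P_r$. Every hyperedge is a single vertex, so the network consists of parallel roads between a source and a destination. Category $x$ takes each of its $R$ side roads $(r,P_r(x))$ with probability $\eta$, and takes $v_0$ otherwise. A *fiber* of $L_r$ is a nonempty set of the form $L_r^{-1}(z)$. Fibers play the role of the lines in Example 1.

**Lemma 1 (Proved in Appendix A).** *Suppose that for every $r$ and every fiber $\Gamma$ of $L_r$:*

1. *$P_r$ takes at least $a$ values on $\Gamma$, all equally often;*
2. *$P_s$ takes at most $b$ values on $\Gamma$, for every $s\ne r$.*

*Then every randomized $(\alpha,\beta)$-family has*
$$\beta\ \ge\ \frac{R-\alpha}{R^2}\cdot\frac ab .$$
*This holds even if the guarantees are required only for targets in $\{\eta,R\eta\}^X$.*

We apply the lemma with $X=[q]^d$ and sets $D_1,\dots,D_R\subseteq[d]$. Let $P_r(x)$ be the restriction of $x$ to $D_r$, and let $L_r(x)$ be its restriction to the complement of $D_r$. On a fiber of $L_r$ exactly the coordinates in $D_r$ vary, so we may take
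$$a=q^{\min_r|D_r|},\qquad b=q^{\max_{r\ne s}|D_r\cap D_s|}.\tag{3}$$
There are arbitrarily large collections of sets of density $1/2$ whose pairwise intersections have density below $1/4$. We use the ones that form codes meeting the Plotkin bound [9].

**Theorem 1 (Proved in Appendix A).** *For every $\alpha\ge1$ there is a constant $c_\alpha>0$ such that the following bounds hold, even for randomized families.*

1. *For all $k$, we have $\beta_k(\alpha)\ge c_\alpha k^{m/(4m-2)}$, where $m=\lfloor\alpha/2\rfloor+1$.*
2. *For all $k\ge2$,*
$$\beta_k(\alpha)\ge\frac{k^{1/4}}{8\alpha}\,2^{-2\sqrt{\log_2k\,\cdot\,\ln(3\alpha)}} .$$
*In particular, $\beta_k(\alpha)\ge k^{1/4-o(1)}$ whenever $\alpha=k^{o(1)}$.*
3. *For arbitrarily large $n$, some instance on $n$ vertices requires $\beta\ge c_\alpha n$.*

Returning $V$ for every target other than $(1,\dots,1)$ gives a $(1,n)$-family, so the third bound is tight for every constant $\alpha$. All three constructions have $R\le3\alpha$, and $\eta$ can be arbitrarily small. The bounds therefore hold in the high-coverage regime studied in [5].

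### 4.2 Consequences for Calibration

Definition 2 asks for a guarantee at every target, and one might hope that calibration never reaches the bad ones. The next result shows that bounded model error suffices to reach them, even when all categories request the same coverage.

**Theorem 2 (Proved in Appendix B).** *Take an instance satisfying Lemma 1 as the model, and fix any chain for each category. There are true distributions $\tilde w^x$, within a factor $R$ of $w^x$ on every route, with the following property. Write $\tilde\ell_x$ and $\widetilde{\mathrm{OPT}}$ for the true losses and optimum. If each $\hat K_x$ is a random member of the chain of $x$ with $\mathbb E\,\tilde\ell_x(\hat K_x)\le\alpha\eta$, then*
$$\mathbb E\,\Big|\bigcup_x\hat K_x\Big|\ \ge\ \frac{R-\alpha}{R^3}\cdot\frac ab\cdot\widetilde{\mathrm{OPT}}(\eta,\dots,\eta).$$

The procedure of Section 2 meets this hypothesis when run with $\phi=1-\alpha\eta$ on i.i.d. data from the true distributions. It therefore suffers the bounds of Theorem 1, up to a factor $3\alpha$, for every choice of chains and every sample size.

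## 5 Algorithms for Shared Conformal Subgraphs

For each category $i$ and level $t\in[0,1)$, we will select a set $S(i,t)$ with $\ell_i(S(i,t))\le\alpha t$. We then output
$$K(\epsilon)=\bigcup_{i\in[k]}\ \bigcup_{\epsilon_i\le t<1}S(i,t).\tag{4}$$
This family is monotone and meets the loss requirement. It is empty at $\epsilon=(1,\dots,1)$, and every other target has a nonempty optimal set. So it is an $(\alpha,\beta)$-family provided that, for every nonempty $O\subseteq V$,
$$\Big|\bigcup\{S(i,t):i\in[k],\ \ell_i(O)\le t<1\}\Big|\le\beta|O|.\tag{5}$$

### 5.1 Ladders and the Cube-Root Rule

Our selections are guided by sets of ordered pairs of vertices, at geometrically increasing budgets. For $Z\subseteq V\times V$, write $Z(u)=\{v:(u,v)\in Z\}$.

**Definition 3 (Ladder).** Let $M\ge k$, $\sigma\ge1$ and $J=\lfloor\log_2(Mn^2)\rfloor+1$. An *$(M,\sigma)$-ladder* has rungs $j=0,\dots,J$. Rung $j$ consists of a set $Z_j\subseteq V\times V$ and, for each category $i$, a level $t_{ij}\in[0,1]$ and a set $A_{ij}\subseteq V$, such that:

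- **(L1)** $|Z_j|\le2^j$.
- **(L2)** $\ell_i(A_{ij})\le\sigma t_{ij}$, and $\ell_i(Z_j(u))\le\sigma t_{ij}$ for all $u\in A_{ij}$.
- **(L3)** For every nonempty $O\subseteq V$, at most $M|O|^2/2^j$ categories $i$ have $\ell_i(O)<t_{ij}$.

Taking $O=V$ in (L3) shows that $t_{iJ}=0$ for all $i$. Thus $j(i,t)=\min\{j:t_{ij}\le t\}$ is always defined.

**Light Sets.** Let $\deg_j(v)=|\{u:(u,v)\in Z_j\}|$ and $V_j=\{v:\deg_j(v)>0\}$. For $S\subseteq V_j$, put
$$\mu_j(S)=\sum_{v\in S}\frac1{\deg_j(v)} .$$
Let $\theta=1/\lceil M^{1/3}\rceil$. Call $S\subseteq V_j$ *light* at rung $j$ if $\mu_j(S)\le\theta$, and let $\lambda_{ij}$ be the least loss $\ell_i$ of such a set. Suppose we are given sets $T_{ij}\subseteq V_j$ and a constant $c\ge1$ with
$$\mu_j(T_{ij})\le c\,\theta,\qquad\ell_i(T_{ij})\le\sigma\lambda_{ij}.\tag{6}$$
Exact minimizers satisfy (6) with $c=1$.

**Algorithm.** For $j=j(i,t)$, select
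$$S(i,t)=\begin{cases}T_{ij}&\text{if }\ell_i(T_{ij})\le2\sigma^2t,\\ A_{ij}&\text{otherwise.}\end{cases}\tag{7}$$
In both cases the loss is at most $2\sigma^2t$.

The two cases are cheap for different reasons. A large light set consists mostly of high-degree vertices, and there are few of these, so light sets have a small union. If no light set is good enough, then (1) forces every vertex of $A_{ij}$ to have a heavy neighborhood inside *every* feasible set $O$. Few vertices can have this property for a given $O$.

To make this precise, fix a nonempty $O$ and consider the pairs $(i,t)$ with $\ell_i(O)\le t<1$ and $j(i,t)=j$. Let $I_j$ be the set of categories that occur in these pairs, and let $U_j$ be the union of their selected sets. The left side of (5) is at most $\sum_j|U_j|$.

**Lemma 2 (Proved in Appendix C).** *For every rung $j$, we have $2^j|I_j|\le2M|O|^2$. Under rule (7),*
$$|U_j|\le\big(2+\sqrt{2c}\big)M^{1/3}|O| .$$

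### 5.2 Optimal Exponents via Stable Committees

Condition (L3) says that no small set is preferred by many categories to what rung $j$ offers them. This is a stability condition from committee selection, and the theorem of [8] supplies a $(32k,1)$-ladder. For this ladder, only $O(\log k)$ rungs contribute significantly for any one $O$.

**Theorem 3 (Proved in Appendix D).** *For every $k\ge1$,*
$$\beta_k(1)\le8\,k^{1/2}(2\log_2k+8)\qquad\text{and}\qquad\beta_k(2)\le11\,k^{1/3}(2\log_2k+8).$$

Since $\beta_k(\alpha)$ is nonincreasing in $\alpha$, Theorems 1 and 3 give the table in Section 1.1.

### 5.3 LP Rounding Algorithm

The proof of Theorem 3 ranges over all subsets of $V$. A ladder, however, only needs sets of pairs, and the cost $|O|^2=|O\times O|$ is linear in variables indexed by pairs. This lets us build a ladder by linear programming. We assume that the hyperedges are listed explicitly and have rational weights.

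**Theorem 4 (Proved in Appendix E).** *Fix $\delta>0$. Let $p$ be the smallest positive weight and let $\bar k=k\log_2(2/p)$. In polynomial time, one can construct and evaluate*

1. *a $\big(1+\delta,\ O(\bar k^{1/2}\log(2n\bar k))\big)$-family, and*
2. *a $\big(2+\delta,\ O(\bar k^{1/3}\log(2n\bar k))\big)$-family.*

*The hidden constants depend only on $\delta$.*

If each $w^i$ is the empirical distribution of at most $T$ routes, then $\bar k\le k\log_2(2T)$.

### 5.4 Larger Slack and Entropy Inequalities

Lemma 1 accepts arbitrary maps, not only coordinate projections. As a result, every upper bound on $\beta_k(\alpha)$ implies an inequality for Shannon entropy.

**Theorem 5 (Proved in Appendix F).** *Suppose that $\beta_k(\alpha)\le k^{\gamma+o(1)}$, and let $R>\alpha$ be an integer. Then all finitely supported random variables $L_1,P_1,\dots,L_R,P_R$ satisfy*
$$\min_{r\ne s}\big[H(L_r,P_r)-H(L_r,P_s)\big]\le\gamma\cdot H(L_1,P_1,\dots,L_R,P_R).\tag{8}$$
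*If $\gamma<5/16$, then (8) does not follow from the nonnegativity, monotonicity and submodularity of entropy.*

For $\alpha\ge4$, the exponent in Theorem 1 is at most $3/10<5/16$. So either that exponent can be raised, or its tightness yields a non-Shannon-type constraint on entropy, of the kind first found in [13].

## 6 Conclusion

For one category, [5] obtains nestedness together with constant approximation factors. For $k$ categories sharing a subgraph, each property is available alone, but together they cost a polynomial factor. We determined its exponent for all $\alpha<4$. The main open question is whether the exponent tends to $1/4$ as $\alpha$ grows. It is also open whether the logarithmic factors in Theorem 3 are needed.

Our lower bounds concern monotone families and procedures that calibrate fixed chains one category at a time. They do not rule out procedures that re-optimize the subgraph jointly after seeing calibration data. Theorem 2 shows that such procedures have a polynomial factor to gain.

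## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

For $\Gamma\subseteq X$, let $\epsilon^\Gamma$ be the target that equals $\eta$ on $\Gamma$ and $R\eta$ elsewhere.

**The optimum.** Let $\Gamma$ be a fiber of $L_r$, and set
$$O_{r,\Gamma}=\{v_0\}\cup\{(s,P_s(x)):x\in\Gamma,\ s\ne r\}.$$
A category in $\Gamma$ misses only its $r$-th side road, so its loss is $\eta$. Every other category has loss at most $R\eta$. Hence
$$\mathrm{OPT}(\epsilon^\Gamma)\le|O_{r,\Gamma}|\le1+(R-1)b\le Rb .$$

**The family.** Let $\pi(x,r)$ be the probability that $(r,P_r(x))\in K(\epsilon^{\{x\}})$. The loss guarantee for category $x$ gives $\eta\sum_r(1-\pi(x,r))\le\alpha\eta$. So the average of $\pi$ over $X\times[R]$ is at least $1-\alpha/R$.

The sets $\Gamma\times\{r\}$, where $\Gamma$ is a fiber of $L_r$, partition $X\times[R]$. Choose one on which the average of $\pi$ is at least $1-\alpha/R$.

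By monotonicity, $K(\epsilon^\Gamma)\supseteq K(\epsilon^{\{x\}})$ for all $x\in\Gamma$. Let $y$ be a value of $P_r$ on $\Gamma$. Then $\mathbb P\big((r,y)\in K(\epsilon^\Gamma)\big)$ is at least the average of $\pi(x,r)$ over $\{x\in\Gamma:P_r(x)=y\}$. These classes have equal size, and there are at least $a$ of them. Summing over $y$ gives
$$\mathbb E|K(\epsilon^\Gamma)|\ge(1-\alpha/R)\,a .$$
Dividing by $Rb$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We use Lemma 1 with the values in (3). If $q^d<k$, we add categories that always take $v_0$ and hold their targets at $R\eta$. This does not affect the argument above.

**Part 1.** Let $R=2m$, so that $R>\alpha$. Index the coordinates by the $d=\binom{2m}m$ subsets of $[R]$ of size $m$, and let $D_r$ consist of the subsets that contain $r$. For $r\ne s$,
$$|D_r|=\frac d2,\qquad|D_r\cap D_s|=\frac d2\cdot\frac{m-1}{2m-1}.$$
The difference is $dm/(4m-2)$. Taking $q=\lfloor k^{1/d}\rfloor\ge k^{1/d}/2$ gives $a/b\ge2^{-d}k^{m/(4m-2)}$. Both $R$ and $d$ depend only on $\alpha$.

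**Part 2.** Let $R=\lceil2\alpha\rceil\le3\alpha$, $q=2$, $d=\lfloor\log_2k\rfloor$ and $\Delta=\sqrt{d\ln R}$. Choose the sets $D_r$ independently and uniformly at random. By Hoeffding's inequality, each of the events
$$|D_r|<d/2-\Delta\qquad\text{and}\qquad|D_r\cap D_s|>d/4+\Delta\quad(r<s)$$
has probability at most $e^{-2\Delta^2/d}=R^{-2}$. There are $R(R+1)/2<R^2$ such events, so some choice avoids them all. For that choice,
$$a/b\ge2^{d/4-2\Delta}\ge(k/2)^{1/4}\,2^{-2\Delta}.$$
The claim follows from $(R-\alpha)/R^2\ge1/(6\alpha)$ and $6\cdot2^{1/4}<8$.

**Part 3.** Let $d=R=\lfloor\alpha\rfloor+1$ and $D_r=\{r\}$. Then $n=Rq+1$ and $a/b=q$. ∎

## Appendix B: Proof of Theorem 2

For each category $x$, consider the first member of its chain that contains one of its side roads. Choose $r(x)$ so that this member contains $(r(x),P_{r(x)}(x))$. Any member of the chain that omits this road omits all $R$ side roads of $x$.

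The pairs $(x,r(x))$ form a $1/R$ fraction of $X\times[R]$. So there are an index $r$ and a fiber $\Gamma$ of $L_r$ such that $\Gamma'=\{x\in\Gamma:r(x)=r\}$ has size at least $|\Gamma|/R$. Since $P_r$ takes its values on $\Gamma$ equally often, it takes at least $a/R$ values on $\Gamma'$.

**The true distributions.** For $x\in\Gamma$, let $\tilde w^x=w^x$. For $x\notin\Gamma$, give each side road of $x$ probability $\eta/R$, and give $v_0$ probability $1-\eta$. Since $1-R\eta\ge1/2$ and $R\ge2$, every probability changes by a factor of at most $R$. The set $O_{r,\Gamma}$ from Appendix A.1 has true loss at most $\eta$ for every category. Hence $\widetilde{\mathrm{OPT}}(\eta,\dots,\eta)\le Rb$.

**The output.** Let $x\in\Gamma'$. If $\hat K_x$ omits $(r,P_r(x))$, then $\tilde\ell_x(\hat K_x)\ge R\eta$. By hypothesis, this has probability at most $\alpha/R$. Thus at least $a/R$ distinct roads each belong to the output with probability at least $1-\alpha/R$. The expected size is at least $(R-\alpha)a/R^2$, which proves the theorem. ∎

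## Appendix C: Proof of Lemma 2

**Counting categories.** Let $j\ge1$ and $i\in I_j$. Then $j(i,t)=j$ for some $t\ge\ell_i(O)$, so $t_{i,j-1}>t\ge\ell_i(O)$. Applying (L3) at rung $j-1$ gives $2^j|I_j|\le2M|O|^2$. For $j=0$, the same bound follows from $|I_0|\le k\le M$.

Write $U_j=U'_j\cup U''_j$, where the two sets are the unions of the selections made in the first and second cases of (7).

**The first case.** By (6), $\mu_j(U'_j)\le c\,\theta|I_j|$. By (L1), $\sum_v\deg_j(v)\le2^j$. The Cauchy–Schwarz inequality gives
$$|U'_j|^2\le\mu_j(U'_j)\sum_{v\in U'_j}\deg_j(v)\le c\,\theta\,2^j|I_j|.\tag{9}$$
Since $\theta\le M^{-1/3}$, we obtain $|U'_j|\le\sqrt{2c}\,M^{1/3}|O|$.

**The second case.** Let $u\in U''_j$. Then $u\in A_{ij}$ for some pair $(i,t)$ with $t_{ij}\le t$, $\ell_i(O)\le t$ and $\ell_i(T_{ij})>2\sigma^2t$. By (6), $\lambda_{ij}>2\sigma t$. By (1) and (L2),
$$\ell_i(Z_j(u)\cap O)\le\sigma t+t\le2\sigma t<\lambda_{ij}.$$
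So $Z_j(u)\cap O$ is a subset of $V_j$ that is not light, which means $\mu_j(Z_j(u)\cap O)>\theta$. On the other hand,
$$\sum_{u\in V}\mu_j(Z_j(u)\cap O)=\sum_{v\in O\cap V_j}\frac{\deg_j(v)}{\deg_j(v)}\le|O| .$$
Therefore $|U''_j|\le|O|/\theta\le2M^{1/3}|O|$. Adding the two cases proves the lemma. ∎

## Appendix D: Proof of Theorem 3

We use the following result.

**Stable committee theorem [8, Theorem 1].** *Consider $k$ voters and finitely many candidates with positive weights. A committee is a set of candidates, and its weight is the sum of their weights. Each voter has a complete and transitive preference over committees, and weakly prefers any committee to its subsets. Then for every $B>0$ there is a committee $\mathcal C$ of weight at most $B$ with the following property. For every nonempty committee $\mathcal C'$, of weight $B'$, fewer than $32kB'/B$ voters strictly prefer $\mathcal C'$ to $\mathcal C$.*

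**The ladder.** The voters are the categories. The candidates are the nonempty sets $A\subseteq V$, with weight $|A|^2$. Voter $i$ ranks committees by $\min_{A\in\mathcal C}\ell_i(A)$, preferring smaller values. The empty committee has value $1$.

Let $\mathcal C_j$ be the committee given by the theorem for $B=2^j$. Let $A_{ij}$ minimize $\ell_i$ over $\mathcal C_j$, with $A_{ij}=\emptyset$ if $\mathcal C_j$ is empty. Set
$$t_{ij}=\ell_i(A_{ij}),\qquad Z_j=\bigcup_{A\in\mathcal C_j}A\times A .$$
Condition (L1) follows from the weight bound. Condition (L2) holds with $\sigma=1$, because $Z_j(u)\supseteq A_{ij}$ for $u\in A_{ij}$. Condition (L3) holds with $M=32k$, by stability against the committee $\{O\}$.

Fix a nonempty $O$. The sets $A_{ij}$ with $i\in I_j$ include at most $|I_j|$ distinct members of $\mathcal C_j$, whose squared sizes sum to at most $2^j$. By Cauchy–Schwarz,
$$\Big|\bigcup_{i\in I_j}A_{ij}\Big|\le\sqrt{2^j|I_j|}.\tag{10}$$

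**Slack $1$.** Select $S(i,t)=A_{ij}$ for $j=j(i,t)$. Its loss is $t_{ij}\le t$. By (10) and the first part of Lemma 2, $|U_j|\le8k^{1/2}|O|$.

**Slack $2$.** Use rule (7) with exact minimizers $T_{ij}$, so that $c=\sigma=1$. By Lemma 2,
$$|U_j|\le(2+\sqrt2)(32k)^{1/3}|O|\le11k^{1/3}|O| .$$

**Summing over rungs.** For both selections, (9) and (10) also give $|U_j|\le2\sqrt{2^jk}$. We split the rungs into three ranges.

- Rungs with $2^j\le|O|^2/k$ contribute at most $2|O|/(1-2^{-1/2})<7|O|$ in total.
- Rungs with $2^j>64k|O|^2$ have $I_j=\emptyset$ by Lemma 2, and contribute nothing.
- At most $\log_2(64k^2)+1=2\log_2k+7$ rungs remain, and we apply the bounds above to each.

This proves (5) with the stated values of $\beta$. ∎

## Appendix E: Proof of Theorem 4

Choose a rational $\kappa\in(0,1]$ with $(1+\kappa)^4\le1+\delta/2$. Set $\rho=\kappa/(1+\kappa)$ and $\sigma=(1+\kappa)^2$. Let $\Lambda$ consist of $0$ and all numbers $p(1+\kappa)^h<1$ for integers $h\ge0$. A *demand* is a pair $g=(i,t)\in[k]\times\Lambda$. There are $N=O(\bar k)$ demands. Put $M=2N/\rho^2$. We prove the second claim first.

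### E.1 The Linear Program

For rung $j$, let $B=\rho^22^{j-1}$. We solve the following program in nonnegative variables. The constraints range over all demands $g=(i,t)$ and all $e,f\in\mathcal E$.
$$
\begin{aligned}
\text{maximize}\quad&\sum_gy_g\\
\text{subject to}\quad&\sum_{(u,v)\in V\times V}x_{uv}\le B,\qquad y_g\le1,\\
&\sum_ew^i_ez_{ge}\ge(1-t)y_g,\qquad z_{ge}\le y_g,\\
&\sum_fw^i_fz_{gef}\ge(1-t)z_{ge},\qquad z_{gef}\le z_{ge},\\
&z_{gef}\le x_{uv}\qquad\text{for }u\in e,\ v\in f .
\end{aligned}
$$
Every constraint outside the first row is homogeneous. Fix an optimal solution, and let $F\le N$ be its value.

**Claim.** *For nonempty $O$, let $Q$ be the set of demands $g=(i,t)$ with $\ell_i(O)\le t$ and $y_g<1/2$. Then $|Q|\le M|O|^2/2^j$.*

*Proof.* Define $x'_{uv}=\mathbf 1[u,v\in O]$. For $g\in Q$, set
$$y'_g=1,\qquad z'_{ge}=\mathbf 1[e\subseteq O],\qquad z'_{gef}=\mathbf 1[e\cup f\subseteq O].$$
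Set the variables of all other demands to zero. This vector satisfies every homogeneous constraint.

Add half of this vector to the optimal solution. By the definition of $Q$, all $y$-variables remain at most $1$. The $x$-variables now sum to at most $B+|O|^2/2$. Multiplying all variables by $B/(B+|O|^2/2)$ therefore gives a feasible solution. By optimality,
$$(F+|Q|/2)\,B\le F\,(B+|O|^2/2).$$
Hence $|Q|\le N|O|^2/B=M|O|^2/2^j$. ∎

### E.2 The Rounding Procedure

Let $Z_j=\{(u,v):x_{uv}\ge\rho^2/2\}$. Then $|Z_j|\le2B/\rho^2=2^j$, which is (L1).

For category $i$, let $s$ be the least level in $\Lambda$ with $y_{(i,s)}\ge1/2$, and write $g=(i,s)$. Let $A_{ij}$ be the union of the hyperedges $e$ with $z_{ge}\ge\rho y_g$. If no such level exists, set $s=1$ and $A_{ij}=\emptyset$. In either case, put $t_{ij}=s/(1+\kappa)$.

**Condition (L2).** This is immediate if $s=1$, so assume $s<1$. By (2), $\ell_i(A_{ij})\le(1+\kappa)s=\sigma t_{ij}$. Now let $u\in A_{ij}$, and choose $e\ni u$ with $z_{ge}\ge\rho/2$. Every $f$ with $z_{gef}\ge\rho z_{ge}$ has $x_{uv}\ge\rho^2/2$ for all $v\in f$, so $f\subseteq Z_j(u)$. Applying (2) to the variables $z_{gef}$, with $z_{ge}$ in the role of $y$, gives $\ell_i(Z_j(u))\le\sigma t_{ij}$.

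**Condition (L3).** Suppose $\ell_i(O)<t_{ij}$. The loss $\ell_i(O)$ is either $0$ or at least $p$. Rounding it up therefore gives a level $t\in\Lambda$ with
$$\ell_i(O)\le t\le(1+\kappa)\ell_i(O)<s .$$
By the choice of $s$, the demand $(i,t)$ lies in $Q$. The Claim now gives (L3), so we have an $(M,\sigma)$-ladder.

**Light sets.** For each $i$ and $j$, solve a separate program with variables in $[0,1]$. Maximize $\sum_ew^i_ez_e$, subject to $z_e\le x_v$ for $v\in e$, $x_v=0$ for $v\notin V_j$, and $\sum_{v\in V_j}x_v/\deg_j(v)\le\theta$. Its value is at least $1-\lambda_{ij}$. By (2), the set $T_{ij}=\{v:x_v\ge\rho\}$ satisfies (6) with $c=1/\rho$.

Rule (7) now has loss factor $2\sigma^2\le2+\delta$. Summing Lemma 2 over the $J+1=O(\log(2n\bar k))$ rungs gives the size bound. All programs have polynomial size. The set $S(i,t)$ changes only when $t$ crosses one of the numbers $t_{ij}$ or $\ell_i(T_{ij})/(2\sigma^2)$, so (4) can be evaluated in polynomial time.

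### E.3 Slack Close to One

In the program of Appendix E.1, delete the variables $z_{gef}$ and the last two rows of constraints. Replace the variables $x_{uv}$ by variables $x_v$, with $z_{ge}\le x_v$ for $v\in e$ and $\sum_vx_v\le\rho2^{j-1}$. Define $t_{ij}$ as before, and let $W_j=\{v:x_v\ge\rho/2\}$. Then $|W_j|\le2^j$, and (2) gives $\ell_i(W_j)\le\sigma t_{ij}$.

The proof of the Claim, with $x'_v=\mathbf 1[v\in O]$, gives (L3) with $|O|$ in place of $|O|^2$. So $j(i,t)$ is again defined, and the counting step of Appendix C gives $2^j|I_j|\le2M|O|$.

Now call a set light if its size is at most $2^j/\sqrt M$, and define $\lambda_{ij}$ accordingly. The same rounding as above gives sets $T_{ij}$ with $|T_{ij}|\le2^j/(\rho\sqrt M)$ and $\ell_i(T_{ij})\le\sigma\lambda_{ij}$. For $j=j(i,t)$, select $T_{ij}$ if $\ell_i(T_{ij})\le\sigma t$, and select $W_j$ otherwise. The loss is at most $\sigma t\le(1+\delta)t$.

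The selected sets $T_{ij}$ contribute at most $2^j|I_j|/(\rho\sqrt M)\le2\sqrt M|O|/\rho$ vertices to $U_j$. If $W_j$ is selected for some $t\ge\ell_i(O)$, then $\lambda_{ij}>t\ge\ell_i(O)$, so $O$ is not light. In that case $|W_j|\le2^j<\sqrt M|O|$. Summing over the rungs proves the first claim. ∎

## Appendix F: Proof of Theorem 5

**The inequality.** We use the standard passage from random variables to type classes, as in [3]. Let $Y=(L_1,P_1,\dots,L_R,P_R)$. We may assume $H(Y)>0$ and, by continuity, that all probabilities are rational.

Let $N$ be a multiple of their denominators. Let $X$ be the set of length-$N$ sequences whose empirical distribution is exactly the law of $Y$. Define $L_r$ and $P_r$ on $X$ coordinatewise.

The permutations of $[N]$ that fix a sequence $z$ act transitively on the fiber $L_r^{-1}(z)$, and they commute with each $P_s$. So $P_s$ takes its values on this fiber equally often. These values are exactly the sequences whose joint empirical distribution with $z$ is the law of $(P_s,L_r)$. By Stirling's formula, there are $2^{NH(P_s\mid L_r)+o(N)}$ of them, and $k=|X|=2^{NH(Y)+o(N)}$.

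The proof of Lemma 1 uses $a$ and $b$ only for the single index $r$ that it selects. It therefore applies with bounds $a_r,b_r$ that depend on $r$, and gives $\beta\ge\frac{R-\alpha}{R^2}\min_r(a_r/b_r)$. Here $\min_r(a_r/b_r)=2^{NG+o(N)}$, where $G$ is the left side of (8). Letting $N\to\infty$ gives $G\le\gamma H(Y)$.

**A polymatroid that violates it.** Define a function $h$ on subsets of the $2R$ symbols $L_r,P_r$. Set $h(S)=16$ if $S$ contains both $L_r$ and $P_r$ for some $r$. Otherwise, $h(S)$ depends only on the *shape* of $S$, which lists the number of symbols with each of the two letters, larger count first.

| Shape | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ | $(2,2)$ | all others |
|---|---|---|---|---|---|---|---|
| $h$ | 0 | 8 | 11 | 13 | 14 | 15 | 16 |

This function is nonnegative and monotone. For submodularity, it suffices to check
$$h(S+x)+h(S+y)\ge h(S+x+y)+h(S)$$
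for distinct $x,y\notin S$. If either term on the left is $16$, this follows from monotonicity. Otherwise $S$ has one of five shapes.

- **$(0,0)$:** The left side is $16$, and the right side is at most $16$.
- **$(1,0)$:** If $x$ and $y$ both have the letter absent from $S$, the inequality reads $22\ge14+8$. Otherwise the left side is at least $24=16+8$.
- **$(1,1)$:** The left side is $28$, and the right side is at most $16+11$.
- **$(2,0)$:** Both $x$ and $y$ have the letter absent from $S$, and the inequality reads $28\ge15+13$.
- **$(2,1)$:** The left side is $30$, and the right side is at most $16+14$.

With $h$ in place of $H$, the left side of (8) is $5$ and the right side is $16\gamma$. So $h$ violates (8) whenever $\gamma<5/16$. ∎
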